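# A short correctness proof for learning residual tree automata from membership queries and positive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Kasprzik presents the algorithm RESI and shows that it infers the state-minimal saturated residual tree automaton of a regular tree language from membership queries and a suitable positive sample. We give a simpler proof under the same hypotheses. Its core is a single closure property: the covering relation of the table, read as a relation on all trees, is preserved by contexts unless the learner can add a column. This yields termination. It also shows that intersecting with the set of columns is an isomorphism from the canonical automaton to the learner's output, so no run of the output has to be analyzed. We include a short proof of the required facts about the canonical automaton, which are due to Carme et al. [2].

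## 1 Introduction

Grammatical Inference asks how a description of an unknown language can be recovered from partial information. Angluin [3] showed that a regular string language can be identified with polynomially many *membership queries* once the learner holds a *positive sample* that uses every live transition of the minimal deterministic automaton. Besombes and Marion [4] obtained the corresponding result for trees by means of an *observation table*.

Deterministic automata can be needlessly large. The *residual* automata of Denis et al. [5] may be exponentially smaller and still have a canonical form, which Bollig et al. [6] learn from membership and equivalence queries. Carme et al. [2] carried residual automata over to trees. Kasprzik [1] joined these lines of work in the algorithm RESI, and her main theorem states that its output is a state-minimal saturated residual tree automaton for the target.

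The proof in [1] starts with an argument about a counterexample of minimal depth. From that argument and a case distinction it deduces that the rows of the final table are ordered like the residual languages. Eight further lemmata and two corollaries follow. They include three inductions over trees, treat trees that occur inside the target language separately from those that do not, and rely on the theory of the canonical automaton from [2].

We replace the first part by one direct lemma, which gives both the progress of the learner and the order of the rows. The output is then identified with the canonical automaton by comparing the two definitions. Our only induction over trees serves to reprove the result that [1] quotes from [2].

Several ingredients come from earlier work. The use of a sample context to show that a modified tree still occurs inside the target is taken from the proof of Lemma 1 in [1], which builds on [4]. The correspondence between prime rows and prime residual languages is also stated in [1], where the resemblance of the two transition relations is noted. Reading a table as a quasiorder on all inputs follows the treatment of strings by Ganty et al. [7], which rests on de Luca and Varricchio [8]. Our contribution is the shorter route through these ideas. Kasprzik returns to the setting in [9] and corrects a deterministic learner to ensure its termination. We have not seen the proofs in that report, so our comparison is with [1].

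Section 2 fixes the terminology. Section 3 states the algorithm, proves the theorem, and bounds the number of queries. Section 4 records where each hypothesis is used.

## 2 Preliminaries

### 2.1 Tree automata and residual languages

Let $\Sigma$ be a finite ranked alphabet and $\mathbb{T}_\Sigma$ the set of trees over $\Sigma$. A *context* is a tree with exactly one occurrence of an extra leaf $\Box$, the *hole*, and its *depth* is the distance from the root to the hole. We write $e[t]$ for the result of filling the hole of $e$ with a tree or context $t$. For $X\subseteq\mathbb{T}_\Sigma$, let $Subt(X)$ be the set of subtrees of members of $X$, and let $Cont(X)$ be the set of contexts $e$ with $e[t]\in X$ for some tree $t$.

**Definition 1.** A *finite-state tree automaton* (FTA) $\mathcal{A}=\langle\Sigma,Q,F,\delta\rangle$ has a finite set $Q$ of states, accepting states $F\subseteq Q$, and a set $\delta$ of transitions $\langle f,q_1\cdots q_n\rangle\mapsto q$, where $f\in\Sigma$ has rank $n\ge0$. We evaluate trees that may also have states as leaves by $\delta^*(q):=\{q\}$ and
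$$\delta^*(f(u_1,\dots,u_n)):=\{q\mid \langle f,q_1\cdots q_n\rangle\mapsto q\in\delta\text{ for some }q_i\in\delta^*(u_i),\ 1\le i\le n\}.$$
Such a tree $u$ is *accepted* if $\delta^*(u)\cap F\neq\emptyset$. The language $\mathcal{L}(\mathcal{A})$ consists of the accepted trees in $\mathbb{T}_\Sigma$, and $\mathcal{C}_q$ is the set of contexts $e$ for which $e[q]$ is accepted. The FTA is *saturated* if adding any new transition enlarges its language.

Fix a *regular* language $L\subseteq\mathbb{T}_\Sigma$, i.e., the language of some FTA.

**Definition 2 ([2]).** The *residual language*, or *residual*, of $t\in\mathbb{T}_\Sigma$ is $t^{-1}L:=\{e\mid e[t]\in L\}$, which we abbreviate to $\overline{t}$. An FTA with language $L$ is *residual* (an RFTA for $L$) if every $\mathcal{C}_q$ is a residual. It is *state-minimal* if no RFTA for $L$ has fewer states.

We call $t$ *live* if $\overline t\neq\emptyset$, and we call $t,t'$ *equivalent*, written $t\equiv t'$, if $\overline t=\overline{t'}$. For every context $c$, the definition gives
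$$\overline{c[t]}=\{e\mid e[c]\in\overline t\,\}.\tag{1}$$
In particular, replacing a subtree by an equivalent one does not change the residual of a tree.

**Definition 3.** For a residual $x$, let $x^-$ be the union of the residuals strictly contained in $x$. A *witness* for $x$ is a context in $x\setminus x^-$, and $x$ is *prime* if it has a witness. The set of primes is denoted by $\mathcal{P}(L)$.

Primes are non-empty. There are only finitely many residuals, since $\overline t$ is determined by $\delta^*(t)$ in any FTA for $L$. Splitting non-prime residuals repeatedly therefore shows that *every residual is the union of the primes it contains*. Hence $x^-$ is also the union of the primes strictly contained in $x$.

The *canonical automaton* $\mathcal{R}_L$ has the states $\mathcal{P}(L)$, and a state is accepting if it contains $\Box$. Its transition set $\delta_L$ contains $\langle f,p_1\cdots p_n\rangle\mapsto p$ iff there is a tree $t=f(t_1,\dots,t_n)$ with
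$$\overline{t_i}=p_i\quad(1\le i\le n)\qquad\text{and}\qquad p\subseteq\overline t.\tag{2}$$
By (1), the last condition does not depend on which trees $t_i$ with $\overline{t_i}=p_i$ are chosen.

### 2.2 Learning tools

The learner may ask an oracle whether a tree belongs to $L$, and it receives a finite sample $X_+\subseteq L$. By a *copy* of $f(t_1,\dots,t_n)$ we mean a tree $f(s_1,\dots,s_n)$ with $s_i\equiv t_i$ for all $i$. A tree is equivalent to each of its copies.

**Definition 4 ([4, 1]).** The sample $X_+$ is *representative* if every live tree has a copy in $Subt(X_+)$. It is *R-representative* if, in addition, every prime has a witness in $Cont(X_+)$.

These are Definitions 9 and 10 of [1]. The former requires the sample to use every transition of the minimal deterministic automaton without failure state. The left-hand sides of those transitions are formed by $f$ and the equivalence classes of $t_1,\dots,t_n$ for live trees $f(t_1,\dots,t_n)$, so the two formulations agree.

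If $L=\emptyset$, the sample is empty and the learner below at once returns the automaton without states, which is correct. From now on let $L\ne\emptyset$ and let $X_+$ be R-representative. Then $X_+\ne\emptyset$, so $\Box\in Cont(X_+)$.

## 3 Learning the canonical residual tree automaton

### 3.1 Observation tables and their automata

Put $S:=Subt(X_+)$ and let $E\supseteq Cont(X_+)$ be any finite set of contexts. The *observation table* $T=\langle S,E\rangle$ records for $s\in S$ and $e\in E$ whether $e[s]\in L$. The following notions are those of [1], with each row identified with the set of columns in which it has a positive entry.

**Definition 5.** For every $t\in\mathbb{T}_\Sigma$, whether in $S$ or not, let $row(t):=\overline t\cap E$. We say that $t$ is *covered* by $t'$, written $t\sqsubseteq t'$, if $row(t)\subseteq row(t')$. A member of $row(S):=\{row(s)\mid s\in S\}$ is *prime* if it differs from the union of the members of $row(S)$ strictly contained in it.

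**Definition 6.** An *inconsistency* is a pair of trees $s=f(s_1,\dots,s_n)$ and $s'=f(s'_1,\dots,s'_n)$ in $S$ such that $s_i\sqsubseteq s'_i$ for all $i$ but $s\not\sqsubseteq s'$. The table is *R-consistent* if it has no inconsistency.

The states of the FTA $\mathcal{R}_T$ are the prime rows, and a state is accepting if it contains $\Box$. There is a transition $\langle f,q_1\cdots q_n\rangle\mapsto q$ iff some $s=f(s_1,\dots,s_n)\in S$ satisfies
$$row(s_i)=q_i\quad(1\le i\le n)\qquad\text{and}\qquad q\subseteq row(s).\tag{3}$$

### 3.2 The algorithm RESI

RESI adds columns until the table is R-consistent, as shown in Figure 1. We call one execution of lines 3–8 a *round*.

```
Input:  The sample X+ and a membership oracle for L.
Output: An FTA.

1  S := Subt(X+);  E := Cont(X+);  fill in T;
2  while T is not R-consistent do
3     choose an inconsistency s = f(s_1,...,s_n), s' = f(s'_1,...,s'_n)
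         that has not yet been tried with the current E;
4     choose e ∈ row(s) \ row(s');
5     for i = 1,...,n do
6        e_i := e[f(s_1,...,s_{i-1}, □, s_{i+1},...,s_n)];
7        if e_i[s'_i] ∉ L then E := E ∪ {e_i};
8     fill in the new columns of T;
9  return R_T.
```

**Fig. 1.** The algorithm RESI of [1]

The figure settles two details of the pseudo-code in [1]. First, line 7 adds a context that separates $s_i$ from $s'_i$, as the text of [1] prescribes, whereas the printed code omits the outer context $e$. Second, line 3 does not retry a pair on an unchanged table, whereas the printed code leaves the choice open. Both details concern termination only, since our proof that the output is correct applies to any R-consistent table, however it was obtained. The next example, which the proof does not use, shows why they are needed.

*Example 1.* Let $X_+=\{f(a,a),\,f(a,b),\,f(b,a),\,f(b,b),\,g(b),\,g(f(a,a))\}$ and $L=X_+\cup\{g(f(a,b)),\,g(f(b,a))\}$. Figure 2 shows the initial table, with one line for each non-empty residual. The only strict inclusion among these residuals is $\{\Box\}\subsetneq\{\Box,g(\Box)\}$, and the sample is R-representative.

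| | $\Box$ | $g(\Box)$ | each other column |
|---|---|---|---|
| $a$ | 0 | 0 | 1 |
| $b$ | 0 | 1 | 1 |
| $f(a,a),\ f(a,b),\ f(b,a)$ | 1 | 1 | 0 |
| $f(b,b),\ g(b),\ g(f(a,a))$ | 1 | 0 | 0 |

**Fig. 2.** The initial table of Example 1

The pair $f(a,a),f(b,b)$ is an inconsistency, with $e=g(\Box)$. It produces no column, so it must not be chosen forever. The pair $f(a,b),f(b,b)$ produces $g(f(\Box,b))$. Without the outer context $e$, every context that could be added would already be in $E$.

Call an inconsistency *simple* if $s_i\equiv s'_i$ for all indices $i$ except one. The learner need not recognize simple inconsistencies, as the notion serves only the analysis. The following lemma is the heart of the proof.

**Lemma 1.** *If $T$ has no simple inconsistency, then $T$ is R-consistent, and for all $t,t'\in\mathbb{T}_\Sigma$ we have $t\sqsubseteq t'\Leftrightarrow\overline t\subseteq\overline{t'}$.*

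*Proof.* We show that for all trees $t,t'$ and all contexts $c$,
$$t\sqsubseteq t'\ \Longrightarrow\ c[t]\sqsubseteq c[t'].\tag{4}$$
Every context other than $\Box$ is a composition of contexts of depth one, so let $c$ have depth one, and let $t\sqsubseteq t'$. If $c[t]$ is not live, its row is empty and we are done. Otherwise $c[t]$ has a copy in $S$. Replacing $t$ and the other direct subtrees of $c[t]$ by equivalent trees changes none of the four rows in (4), so we may assume $c[t]\in S$.

Choose a context $d$ with $d[c[t]]\in X_+$. Then $d[c]\in Cont(X_+)\subseteq E$, and hence $d[c]\in row(t)\subseteq row(t')$. Thus $c[t']$ is live as well and has a copy $s'\in S$. Corresponding direct subtrees of $c[t]$ and $s'$ are equivalent, except possibly at the hole of $c$, where the first is covered by the second. Since this pair is not a simple inconsistency, $c[t]\sqsubseteq s'\equiv c[t']$. This proves (4).

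Applying (4) to one argument at a time shows that $T$ is R-consistent. If $t\sqsubseteq t'$ and $c\in\overline t$, then $\Box\in row(c[t])\subseteq row(c[t'])$, so $c\in\overline{t'}$. The converse implication follows by intersecting with $E$. ∎

### 3.3 Proofs for RESI

**Theorem 1 (Kasprzik [1]).** *Let $L$ be a regular tree language and $X_+$ an R-representative sample of $L$. Then RESI terminates, and its output $\mathcal{R}_T$ is a state-minimal saturated RFTA with $\mathcal{L}(\mathcal{R}_T)=L$, isomorphic to $\mathcal{R}_L$.*

We establish termination, the isomorphism, and the properties of $\mathcal{R}_L$, in this order. Let $m$ be the number of non-empty residuals.

**Lemma 2.** *RESI terminates, and at most $m^2$ rounds enlarge $E$.*

*Proof.* A context $e_i$ that passes the test in line 7 satisfies $e_i[s_i]=e[s]\in L$ and $e_i[s'_i]\notin L$. It is therefore a new column and destroys the covering $s_i\sqsubseteq s'_i$. A covering depends only on the two residuals involved, and further columns cannot restore it. So at most $m^2$ rounds enlarge $E$.

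While $T$ is not R-consistent, Lemma 1 provides a simple inconsistency $s,s'$, say with exceptional index $j$. For this pair and any choice in line 4, we have $e_j[s'_j]\equiv e[s']\notin L$, so $e_j$ passes the test. Hence line 3 never runs out of pairs, and $E$ grows within $|S|^2$ rounds. ∎

**Lemma 3.** *If $T$ is R-consistent, then $h(x):=x\cap E$ defines an isomorphism from $\mathcal{R}_L$ to $\mathcal{R}_T$.*

*Proof.* All trees in $S$ are live, and all live trees have copies in $S$. So $h$ maps the non-empty residuals onto $row(S)$, and by Lemma 1 it is an isomorphism with respect to inclusion. The union of the rows strictly contained in $h(x)$ is therefore $x^-\cap E$. Thus $h(x)$ is prime iff $E$ contains a witness for $x$. As $X_+$ is R-representative, this holds iff $x$ is prime. Hence $h$ is a bijection between the two state sets. Since $\Box\in E$, the accepting states correspond.

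A tree $t$ satisfying (2) is live because $p\neq\emptyset$, so it may be replaced by a copy in $S$. For a tree in $S$, the order isomorphism makes (2) equivalent to (3) with $q_i=h(p_i)$ and $q=h(p)$. So the transitions correspond as well. ∎

The last lemma does not involve the learner. The identity (5) for ordinary trees and the minimality argument are from Carme et al. [2]. Allowing states as leaves lets the same induction determine both the language and the sets $\mathcal{C}_p$.

**Lemma 4 ([2]).** *$\mathcal{R}_L$ is a state-minimal saturated RFTA for $L$.*

*Proof.* For each prime $p$ fix a tree $t_p$ with residual $p$. If a tree $u$ has states as leaves, let $\overline u$ be the residual of the tree obtained by replacing each such leaf $p$ by $t_p$. We prove by induction on $u$ that
$$\overline u=\bigcup\delta_L^*(u).\tag{5}$$
For a leaf $p$, both sides equal $p$. For $u=f(u_1,\dots,u_n)$ with $n\ge0$, we have
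$$\overline u\;=\bigcup_{p_1\in\delta_L^*(u_1),\,\dots,\,p_n\in\delta_L^*(u_n)}\overline{f(p_1,\dots,p_n)}\;=\;\bigcup\delta_L^*(u).$$
For the first equality, apply the induction hypothesis to one argument at a time: by (1), $\overline{c[t]}$ is the preimage of $\overline t$ under $e\mapsto e[c]$, and preimages commute with unions. The second equality holds because $\overline{f(p_1,\dots,p_n)}$ is the union of the primes it contains, which are exactly the targets of the transitions from $\langle f,p_1\cdots p_n\rangle$.

By (5), $u$ is accepted iff $\Box\in\overline u$. Taking $u\in\mathbb{T}_\Sigma$ gives $\mathcal{L}(\mathcal{R}_L)=L$, and taking $u=e[p]$ gives $\mathcal{C}_p=p$. So $\mathcal{R}_L$ is an RFTA for $L$.

In any RFTA for $L$, the tree $e[t_p]$ is accepted iff $e[q]$ is accepted for some $q\in\delta^*(t_p)$. Thus $p$ is the union of the residuals $\mathcal{C}_q$ with $q\in\delta^*(t_p)$, and being prime it equals one of them. Every RFTA for $L$ therefore has at least $|\mathcal{P}(L)|$ states, which proves minimality.

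Applied to $\mathcal{R}_L$ itself, the same observation gives $p\in\delta_L^*(t_p)$ for every prime $p$. Now let $\langle f,p_1\cdots p_n\rangle\mapsto p$ be a transition not in $\delta_L$. By (2) there is $e\in p=\mathcal{C}_p$ with $e[f(t_{p_1},\dots,t_{p_n})]\notin L$. Adding the transition would make this tree accepted, so $\mathcal{R}_L$ is saturated. ∎

*Proof of Theorem 1.* By Lemma 2, RESI halts with an R-consistent table. By Lemma 3 its output is isomorphic to $\mathcal{R}_L$, which has the stated properties by Lemma 4. ∎

### 3.4 Complexity

Let $n_+$ be the total number of nodes in $X_+$ and $\rho$ the largest rank in $\Sigma$. Each of $|S|$, $|Cont(X_+)|$ and $m$ is at most $n_+$. A round adds at most $\rho$ columns, so by Lemma 2 the final table has at most $n_+(n_++\rho m^2)$ cells. This recovers the bound $n_+^2+\rho n_+^3$ from [1] on the queries needed to fill the table.

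There are at most $m^2n_+^2$ rounds, each with at most $\rho$ further queries in line 7. A round that enlarges $E$ increases the maximal size of its contexts by at most $n_+$. All queried trees thus have polynomial size, and RESI runs in polynomial time.

## 4 Conclusion

The proof separates the two assumptions on the sample. Representativity alone gives the closure property (4), and with it termination and the correct order on the rows. The witnesses are needed at a single point of Lemma 3, to keep prime residuals prime after intersection with $E$.

For a sample that is merely representative, the same argument shows that RESI halts and that the states of its output correspond to the primes with a witness in the final set $E$. If some prime has no witness there, then by Lemma 4 the output has too few states to be an RFTA for $L$. So RESI returns the canonical automaton from a representative sample exactly when its final table contains a witness for every prime.
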